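\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}

\begin{document}

\title{One-Round Enrollment in Threshold Secret Sharing with a Logarithmic Factor per Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure aggregation can tolerate dropouts by sharing a key so that any $k$ users can use it and no $k-1$ users learn it. We study how new users can be given shares after the setup has ended. Any $k$ existing users send one private message each to the newcomer, existing shares never change, and secrecy must be perfect against $k-1$ passive users who keep everything they receive. The known solution has shares $k$ times as long as the secret. We show that the necessary overhead is governed by the number $g$ of generations of newcomers, where each generation is enrolled by earlier ones. For every fixed $g$, the optimal overhead is $\Theta(\log^g k)$. Our scheme is linear. It assumes a known bound on the population and, for fixed $g$, a secret of length polynomial in $k$ and the logarithm of that bound. The matching converse covers nonlinear and randomized schemes. For schemes whose enrollment step is deterministic, we also show that overhead $k^{o(1)}$ is possible exactly when $g=o(\log k)$, and that overhead $(1-o(1))k$ is necessary when $g=\omega(\log^2k)$.
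\end{abstract}

\section{Introduction}

In federated learning, a server uses secure aggregation to obtain the sum of the users' updates without seeing any one of them \cite{bonawitz}. One approach encrypts the updates under a common public key whose secret key is shared with threshold $k$ \cite{mouchet,hck}. The setup is run once, and afterwards any $k$ available users can decrypt the sum.

Users also arrive after the setup. Hosseini, Chen and Khisti \cite{hck} identify this as a gap in earlier threshold systems and propose an attractive form of enrollment. Any $k$ share holders send one message each to the newcomer. They do not talk to each other, and nobody else has to be online. Their messages, however, reveal the entire key to the newcomer (Proposition~\ref{prop:leak}). This raises the question of what secure enrollment of this form must cost.

We measure the cost by the \emph{overhead}, the length of a share divided by the length of the secret. The users present at setup form generation $0$, and a user of generation $r$ is enrolled by any $k$ users of earlier generations. Table~\ref{tab:results} gives our bounds for $g$ generations of newcomers. They concern perfect secrecy, passive coalitions of $k-1$ users, shares that are never updated, and sufficiently long secrets.

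\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Generations & Optimal overhead & Converse covers\\ \hline
$g$ fixed & $\Theta(\log^g k)$ & all schemes\\
$1\le g\le\frac12\log k$ & $(\Theta(\log k))^g/g!$ & deterministic enrollment\\
$g=\omega(\log^2k)$ & $(1-o(1))k$ & deterministic enrollment
\end{tabular}
\caption{Summary of the results. The upper bound in the last row is known.}
\label{tab:results}
\end{table}

In particular, the original users can enroll any prescribed number of newcomers with overhead $O(\log k)$. Each newcomer counts fully towards the threshold, and a helper need not know who the other helpers are. The construction lets a newcomer learn some pieces of the dealer's randomness completely. The pieces are shared so that a coalition's uncertainty is an exponential function of the number of members it lacks. One more newcomer then has the same effect as one more original user.

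In earlier work, one-round enrollment is achieved with symmetric bivariate polynomials, which have overhead $k$ \cite{blom,saxena,shah}. To our knowledge, no scheme with overhead $o(k)$ was known, even for one generation. The closest converse comes from secure regenerating codes, introduced by Pawar et al.\ \cite{pawar}. Tandon et al.\ \cite[Theorem 5]{tandon} consider $k+1$ nodes, each of which can be repaired exactly by the other $k$. They prove that overhead $k$ is necessary if the repair of any $k-1$ nodes may be observed. There, every node is a helper of every other node, and our construction shows that the bound fails for enrollment of small depth.

Other approaches change the model. If the helpers may interact, Shamir shares can be kept \cite{herzberg,laing,huang}. Huang and Bruck \cite{huang} motivate their second round by the high cost in rate of one-round repair. If computational security suffices and the helpers know each other, they can use pairwise pseudorandom masks as in \cite{bonawitz}. Evolving secret sharing \cite{kny} admits new users through a dealer who remains available.

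Three of our tools are borrowed. We use coset coding as in wiretap codes \cite{ozarow,silva}. We assign subsets of pieces to users, as in key predistribution \cite{eg} and combinatorial repair \cite{stinson}. In the converse we weaken correlations by conditioning on a random subset of variables, as in \cite{rt}.

Section~\ref{sec:background} collects background and Section~\ref{sec:model} defines the model. Section~\ref{sec:scheme} presents the scheme, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ext} treats smaller coalitions and removes the dealer.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\log$ for the base-2 logarithm, $y_+=\max(y,0)$, and $Y_A=(Y_i)_{i\in A}$. For $0\le a\le b$, the \emph{clip} of $y$ to $[a,b]$ is
\[
[y]_a^b=\min(y,b)-\min(y,a).
\]
It is nondecreasing and $1$-Lipschitz in $y$. The conditional total correlation is
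\[
\TC(Y_1,\dots,Y_m\mid Z)=\sum_iH(Y_i\mid Z)-H(Y_1,\dots,Y_m\mid Z).
\]
It is nonnegative. It does not increase when components are merged, or when each component passes through its own channel, which may depend on $Z$ and uses independent coins. All random variables have finite alphabets.

\subsection{Adding a User to Shamir's Scheme}
In Shamir's scheme \cite{shamir}, user $i$ holds $f(z_i)$, where $f$ is a random polynomial of degree less than $k$ over a field and $f(0)$ is the secret. Let $\ell_i$ be the Lagrange basis polynomials of $k$ helpers. In \cite{hck}, helper $i$ sends $\ell_i(z)f(z_i)$ to a newcomer with evaluation point $z$, who adds the messages to obtain $f(z)$.

\begin{proposition}\label{prop:leak}
In this procedure the newcomer alone can compute the secret.
\end{proposition}
\begin{proof}
The point $z$ differs from all the helpers' points, so each public coefficient $\ell_i(z)$ is nonzero. Dividing by these coefficients gives $k$ shares.
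\end{proof}

This weakness of unmasked interpolation is well known in the literature on repair \cite{huang}.

\subsection{Bivariate Sharing}\label{sec:biv}
Let $F$ be a random symmetric polynomial of degree less than $k$ in each of two variables, with secret $F(0,0)$. User $i$ holds $F(z_i,\cdot)$ and helps the newcomer $z$ by sending $F(z_i,z)$. Any $k$ such messages determine $F(z,\cdot)$ and are determined by it. Any $k-1$ shares are independent of the secret \cite{saxena,shah}. This gives overhead $k$ for any number of generations.

\section{System Model}\label{sec:model}

Fix $k\ge2$, $g\ge1$ and $n\ge k$. The potential users form disjoint \emph{generations} $G_0,\dots,G_g$ of $n$ users each. The users of $G_0$ are the \emph{founders}. A dealer samples a uniform secret $S$ together with the founders' shares $W_{G_0}$, and then leaves.

A \emph{history} is a sequence of enrollments. Each enrollment names a new user $x\in G_r$, $r\ge1$, and $k$ helpers from $G_{<r}$ who already hold shares. Helper $i$ sends one message $M_{i,x}$, computed from $W_i$. User $x$ computes its share $W_x$ from the $k$ messages. Both computations may depend on the history so far, including the current helper set, and may use fresh independent coins. A user's share never changes and is the only private state that it uses later. The scheme is \emph{deterministic} if no coins are used after the setup.

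\paragraph{Threat Model and Assumptions}
Users follow the protocol and messages travel over private channels. The \emph{view} $V_x$ consists of $W_x$ and, for a newcomer, all the messages it received. Colluding users pool their views.

\paragraph{Privacy Goals}
For every history and every set $A$ of users holding shares, we require
\begin{align}
H(S\mid W_A)&=0&&\text{if }|A|=k,\label{eq:rec}\\
I(S;V_A)&=0&&\text{if }|A|\le k-1.\label{eq:priv}
\end{align}

\paragraph{Overhead}
The length of a variable is the logarithm of its alphabet size. The overhead $\alpha$ of a scheme is the largest share length divided by the secret length. We write $\alpha^*$ for the infimum of $\alpha$ over all schemes and secret lengths, and $\alpha^*_{\rm det}$ for the infimum over deterministic schemes. Our bounds on these quantities do not depend on $n$. The baseline of Section~\ref{sec:biv} gives $\alpha^*\le\alpha^*_{\rm det}\le k$.

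\section{Layered Subset Enrollment (LSE)}\label{sec:scheme}

For a positive integer $J$, let
\[
E_J(u)=J(1+1/J)^{u-J},\qquad p_J=\frac1{J+1}.
\]
We will use the identities
\begin{align}
E_J(u)(1-p_J)^j&=E_J(u-j),\label{eq:shift}\\
E_J(u+1)-E_J(u)&=(1+1/J)^{u-J}.\label{eq:slope}
\end{align}
The increment \eqref{eq:slope} lies in $[1/e,e]$ for $0\le u\le2J$.

We first sketch the idea for one generation. Many independent pieces are shared among the founders. A set of $k-u$ founders lacks at most $E_J(u)$ symbols of each piece, and exactly that many if $J\le u<2J$. Each newcomer learns a random fraction $p_J$ of the pieces completely. Every user then stores $O(1)$ symbols per piece on average.

By \eqref{eq:shift}, adding $j$ newcomers to these founders turns $E_J(u)$ into $E_J(u-j)$, which depends only on the total number of users. We impose $E_J(0)$ generic linear constraints per piece. Then any $k$ users can solve for everything, while $k-1$ users with $J\le u<2J$ still lack at least $1/e$ symbols per piece. Using every power of two as $J$ protects against all coalitions. For more generations, the pieces are themselves shared by a scheme of this kind.

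\subsection{Building Blocks}
In this section and the next, a \emph{coalition} is a set of at most $k$ users. There are at most $\Lambda=((g+1)n+1)^k$ coalitions. Let $\F$ be a finite field with $|\F|>4\Lambda$.

\begin{definition}
A \emph{layer-$r$ code} consists of a finite-dimensional $\F$-vector space $X$, a surjective linear map $\sigma:X\to\F^D$ (the secret), and linear maps $w_x$ (the share) and $v_x$ (the view) on $X$ for each $x\in G_{\le r}$. The share $w_x$ is a function of $v_x$, and the following hold.
\begin{itemize}
\item[(E)] For $x\in G_t$, $1\le t\le r$, and $i\in G_{<t}$, a designated part of $w_i$, the message from $i$ to $x$, is a function of $v_x$. The messages from any $k$ users of $G_{<t}$ determine $w_x$.
\item[(U)] For each coalition $A\subseteq G_{\le r}$, we have $\sigma(\ker w_A)=\sigma(\ker v_A)$.
\end{itemize}
We denote the subspace in (U) by $K(A)$ and call its dimension the \emph{uncertainty} of $A$.
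\end{definition}

The dealer draws a uniform element of $X$. Uncertainty $0$ means that the shares of $A$ determine the secret. Uncertainty $D$ means that the views of $A$ are independent of it. In a direct sum of codes, uncertainties and share lengths add.

We start from the \emph{polynomial code}, which has layer $0$. Its secret is an entire polynomial of degree less than $k$, and each founder's share and view is the value at that founder's own point. The uncertainty of $A$ is $k-|A|$.

\begin{lemma}[Clipping]\label{lem:clip}
Given a layer-$r$ code and integers $0\le a\le b$, there is a layer-$r$ code with the same share lengths in which every coalition $A$ has uncertainty $[\dim K(A)]_a^b$.
\end{lemma}
\begin{proof}
Replacing $a$ and $b$ by their minima with $D$ changes none of these values, so assume $b\le D$. Let $T$ be a $b\times D$ matrix, with first $a$ rows $T_1$ and remaining rows $T_2$. A uniform matrix fails to have maximal rank on a given subspace with probability at most $1/(|\F|-1)$. By a union bound, we can choose $T$ so that both $T_1$ and $T$ have maximal rank on every $K(A)$.

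Restrict all maps to $X'=\ker(T_1\sigma)$ and take $T_2\sigma$ as the secret. Property (E) is inherited. Both spaces in (U) become $T_2(K(A)\cap\ker T_1)$, whose dimension is
\[
\operatorname{rank}T|_{K(A)}-\operatorname{rank}T_1|_{K(A)}=[\dim K(A)]_a^b.
\]
The case $A=\emptyset$ shows that the new secret map is surjective.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Take a layer-$(r-1)$ code in which every coalition of size $k$ has uncertainty $0$, and sets $I_x\subseteq\{1,\dots,L\}$ for $x\in G_r$. There is a layer-$r$ code in which $A$ has uncertainty
\[
\Big(L-\Big|\bigcup_{x\in A\cap G_r}I_x\Big|\Big)\dim K(A\cap G_{<r}).
\]
The earlier shares become $L$ times longer, and $x\in G_r$ stores $|I_x|D$ symbols.
\end{lemma}
\begin{proof}
Take the direct sum of $L$ copies. The share of $x\in G_r$ consists of the secrets of the copies in $I_x$. Its view is the entire randomness of those copies. A helper sends its shares in those copies, so (E) follows from the hypothesis.

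Consider either space in (U). A copy assigned to a member of $A\cap G_r$ contributes the zero space. Every other copy contributes $K(A\cap G_{<r})$.
\end{proof}

\begin{lemma}[Subsets]\label{lem:sets}
Let $0<p<1$, $\eta>0$ and $L=\lceil\ln(4\Lambda)/(2\eta^2)\rceil$. There are sets $I_x\subseteq\{1,\dots,L\}$, $x\in G_r$, such that for any $j\le k$ users, the fraction of indices lying in none of their sets is within $\eta$ of $(1-p)^j$.
\end{lemma}
\begin{proof}
Put each index in each set independently with probability $p$. By Hoeffding's inequality, a given group of users violates the claim with probability at most $2e^{-2L\eta^2}\le1/(2\Lambda)$.
\end{proof}

To compare codes of different lengths, we attach to each code a positive integer $\nu$, its \emph{unit}. The \emph{profile} of the code is $U(A)=\dim K(A)/\nu$, and its \emph{cost} is the largest number of symbols in a share divided by $\nu$. Note that $U(A)\le U(\emptyset)=D/\nu$. The polynomial code has unit $1$, and an extension multiplies the unit by $L$.

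A \emph{shape} is a function $\varphi(y)=\sum_l\omega_l[y]_{a_l}^{b_l}$ with at most $k$ terms and all $\omega_l\ge0$. Its \emph{weight} is $\sum_l\omega_l$. A shape is nondecreasing, and its weight bounds its Lipschitz constant. The next two lemmas are proved in the Appendix.

\begin{lemma}[Shaping]\label{lem:shape}
Take a code with cost $c$ and profile $U\le3k$, a shape $\varphi$ of weight $\omega\le11$, a number $\epsilon>0$, and an integer $R\ge(3k^2+22)/\epsilon$. There is a code of the same layer, with unit multiplied by $R^2$ and cost at most $\omega c$, whose profile $U'$ satisfies
\[
\varphi(U)-\epsilon\le U'\le\varphi(U).
\]
\end{lemma}

For $1\le J\le k$, put $t_J=\min(2J-1,k)$. Define $\psi_J(0)=0$ and $\psi_J(u)=E_J(\min(u,t_J))$ for integers $u\ge1$. Thus $\psi_J\le E_J$ and $\psi_J\le eJ$.

\begin{lemma}[Change of scale]\label{lem:scale}
Let $1\le J\le k$, and let $B$ be either the identity function or $E_{J'}$ with $J'\ge J$. There is a shape $\varphi$ such that $\varphi(B(u))\le\psi_J(u)$ for all integers $u\ge0$, with equality for $J\le u\le t_J$. Its weight is at most $4$ if $B$ is the identity, and at most $11$ otherwise.
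\end{lemma}

\subsection{Setup Phase}
For a coalition $A$, define its \emph{deficiencies}
\[
u_r(A)=k-|A\cap G_{\le r}|,\qquad 0\le r\le g.
\]
We say that $A$ \emph{matches} $(J_0,\dots,J_r)$ if $J_t\le u_t(A)<2J_t$ for all $t\le r$. Let $\mathcal J$ be the set of sequences $\mathbf J=(J_0,\dots,J_g)$ of powers of two that are matched by some coalition of size $k-1$. Each coalition of size $k-1$ matches exactly one of them. These sequences satisfy $k\ge J_0\ge\dots\ge J_g=1$, so
\begin{equation}\label{eq:count}
|\mathcal J|\le\binom{\lfloor\log k\rfloor+g}{g}.
\end{equation}

Set $\epsilon=34^{-g}/2$ and $\eta=\epsilon/(3k)$. Let $R$ be the least even integer that is at least $(3k^2+22)/\epsilon$. Algorithm~\ref{alg:setup} uses these values throughout. The codes that it builds are public.

\begin{algorithm}[h]
\caption{Setup}\label{alg:setup}
\begin{algorithmic}
\FOR{$\mathbf J\in\mathcal J$}
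\STATE take $\varphi_0$ from Lemma~\ref{lem:scale} with $J=J_0$ and $B(u)=u$
\STATE $\mathcal C_0\gets$ the polynomial code shaped by $\varphi_0$
\FOR{$r=1,\dots,g$}
\STATE take sets $I_x$ from Lemma~\ref{lem:sets} with $p=p_{J_{r-1}}$
\STATE $\mathcal C'_r\gets$ the extension of $\mathcal C_{r-1}$ by these sets
\STATE take $\varphi_r$ from Lemma~\ref{lem:scale} with $J=J_r$, $B=E_{J_{r-1}}$
\STATE $\mathcal C_r\gets\mathcal C'_r$ shaped by $y\mapsto\varphi_r(y-\epsilon)$
\ENDFOR
\STATE $\mathcal C_{\mathbf J}\gets\mathcal C_g$ clipped to $[0,\nu/2]$, where $\nu$ is its unit
\STATE sample $\mathcal C_{\mathbf J}$ independently and call its secret $S_{\mathbf J}$
\STATE give each founder its share in $\mathcal C_{\mathbf J}$
\ENDFOR
\STATE define $S=\sum_{\mathbf J}S_{\mathbf J}$
\end{algorithmic}
\end{algorithm}

\subsection{Enrollment Phase}
A newcomer $x\in G_r$ announces its name. Each helper sends the message given by (E) in every code $\mathcal C_{\mathbf J}$. In other words, it sends its shares in all the copies of $\mathcal C_{r-1}$ assigned to $x$. From any $k$ replies, $x$ reconstructs the secrets of those copies and stores them.

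By (E) and induction on the history, every user obtains its prescribed share $w_x$, and everything it receives is a function of $v_x$.

\section{Analysis}\label{sec:analysis}

The following invariant gives both correctness and secrecy.

\begin{proposition}\label{prop:inv}
For $\mathbf J\in\mathcal J$ and $0\le r\le g$, the code $\mathcal C_r$ is well defined and has cost at most $4\cdot11^r$. For every coalition $A\subseteq G_{\le r}$, its profile satisfies
\begin{equation}\label{eq:upper}
U_r(A)\le\psi_{J_r}(u_r(A)).
\end{equation}
If $A$ matches $(J_0,\dots,J_r)$, then also
\begin{equation}\label{eq:lowerU}
U_r(A)\ge E_{J_r}(u_r(A))-34^r\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
The polynomial code has profile $u_0$ and cost $1$, so the case $r=0$ follows from Lemmas~\ref{lem:shape} and~\ref{lem:scale}.

Let $r\ge1$ and write $J=J_{r-1}$. Since $\psi_J(0)=0$, the bound \eqref{eq:upper} for $r-1$ allows us to apply Lemma~\ref{lem:ext}. It also gives $U_{r-1}\le eJ\le3k$. In $\mathcal C_r'$, the share of a user of $G_r$ therefore has normalized length at most $(p_J+\eta)eJ\le e+\epsilon<4$. So $\mathcal C'_r$ has cost at most $4\cdot11^{r-1}$ and profile at most $3k$. The cost bound for $\mathcal C_r$ follows from Lemma~\ref{lem:shape}.

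Let $j=|A\cap G_r|$, so that $u_r=u_{r-1}-j$. The profile $U'(A)$ of $\mathcal C'_r$ is within $3k\eta=\epsilon$ of
\[
(1-p_J)^j\,U_{r-1}(A\cap G_{<r}).
\]
By induction and \eqref{eq:shift}, this expression is at most $E_J(u_r)$. Hence
\[
U_r(A)\le\varphi_r(U'(A)-\epsilon)\le\varphi_r(E_J(u_r))\le\psi_{J_r}(u_r).
\]
If $A$ matches, the same expression is at least $E_J(u_r)-34^{r-1}\epsilon$, and $J_r\le u_r\le t_{J_r}$. Since $\varphi_r$ is $11$-Lipschitz,
\begin{align*}
U_r(A)&\ge\varphi_r(E_J(u_r))-11(34^{r-1}+2)\epsilon-\epsilon\\
&\ge E_{J_r}(u_r)-34^r\epsilon.\qedhere
\end{align*}
\end{proof}

\subsection{Correctness Analysis}
Every code $\mathcal C_g$ has the same even unit $\nu=R^2(LR^2)^g$. A coalition that matches $\mathbf J$ has $u_g=J_g=1$, so \eqref{eq:lowerU} gives $U_g\ge1/2$. Such a coalition exists for each $\mathbf J\in\mathcal J$. After the last clipping, every $S_{\mathbf J}$ is thus uniform on $\F^{\nu/2}$, and so is $S$.

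A coalition of size $k$ has $u_g=0$. By \eqref{eq:upper}, its shares determine every $S_{\mathbf J}$. This proves \eqref{eq:rec}.

\subsection{Security Analysis}
Let $|A|=k-1$, and let $\mathbf J$ be the sequence that $A$ matches. Since $U_g(A)\ge1/2$, its uncertainty in $\mathcal C_{\mathbf J}$ is the full dimension $\nu/2$. So $S_{\mathbf J}$ is uniform given the views of $A$ in that code. The other codes are sampled independently, and therefore $S$ is independent of all the views of $A$. A smaller coalition is contained in one of size $k-1$. This proves \eqref{eq:priv}.

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:upper}
For all $k\ge2$, $g\ge1$ and $n\ge k$, LSE is a deterministic linear scheme with overhead
\[
\alpha\le8\cdot11^g\binom{\lfloor\log k\rfloor+g}{g}.
\]
Each message is a part of the helper's share and does not depend on the other helpers. A secret of $(2^gk\log n)^{O(g)}$ bits suffices.
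\end{theorem}
\begin{proof}
Each code $\mathcal C_{\mathbf J}$ has shares of at most $4\cdot11^g\nu$ symbols, and $S$ has $\nu/2$ symbols. Now use \eqref{eq:count}. For the smallest admissible field, $R$, $L$ and $\log|\F|$ are polynomial in $2^g$, $k$ and $\log n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix any scheme with overhead $\alpha$. We measure entropy in units of the secret length, so that $H(S)=1$ and $H(W_x)\le\alpha$. Let $\Omega=(S,W_{G_0})$. We track the information that shares carry about $\Omega$. Coins used during enrollment can make shares dependent even given $\Omega$, so we also track that dependence.

\begin{definition}
A \emph{configuration} of depth $h\in\{0,\dots,g\}$ and size $v\in\{1,\dots,k\}$ consists of
\begin{itemize}
\item a history involving only $G_{\le g-h}$;
\item disjoint sets $P,C$ of share holders with $|P|=v$ and $|C|=k-v$;
\item a function $Z$ of $V_C$ that determines $W_C$.
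\end{itemize}
Its two parameters are
\[
\mu=\frac1v\sum_{i\in P}I(\Omega;W_i\mid Z),\quad
\tau=\TC\big((W_i)_{i\in P}\mid\Omega,Z\big).
\]
\end{definition}

The \emph{initial configuration} has the empty history, a set $P$ of $k$ founders, and constant $Z$. It has depth $g$, size $k$, $\mu\le\alpha$ and $\tau=0$.

\begin{lemma}\label{lem:base}
Every configuration has $\mu\ge1-\tau$. In particular, $\alpha\ge1$.
\end{lemma}
\begin{proof}
For $i\in P$, conditions \eqref{eq:rec} and \eqref{eq:priv} give
\begin{align*}
1&=I(S;W_i\mid Z,W_{P\setminus i})\\
&\le I(\Omega;W_i\mid Z)+I(W_{P\setminus i};W_i\mid\Omega,Z).
\end{align*}
The last term is at most $\tau$.
\end{proof}

\subsection{Passing to the Next Generation}
Take a configuration of depth $h\ge1$ and size $v$. Extend its history by enrolling $v$ users of $G_{g-h+1}$, all with helper set $P\cup C$. Then list these users in a uniformly random order $x_1,\dots,x_v$. This order, and the random subsets below, belong only to the analysis. The expectation $\E$ is taken over them, outside the entropies.

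Write $M_{i,t}=M_{i,x_t}$, and define
\begin{align*}
f(t)&=\frac1v\sum_{i\in P}\E\,I(\Omega;M_{i,t}\mid Z,M_{i,<t}),\\
d(t)&=\frac1v\sum_{i\in P}\E\,I(W_i;M_{i,t}\mid\Omega,Z,M_{i,<t}).
\end{align*}

\begin{lemma}\label{lem:step}
We have $\sum_tf(t)\le\mu$. The function $d$ is nonincreasing, and $d(t)\le\alpha/t$. For $1\le j\le m\le v$, there is a random configuration of depth $h-1$ and size $b=m-j+1$ whose parameters satisfy
\begin{align}
\E\mu'&\le mf(j)+\tau,\label{eq:mu}\\
\E\tau'&\le mb\,(d(j)-d(m))+\tau.\label{eq:tau}
\end{align}
\end{lemma}
\begin{proof}
Given $W_i$, the messages $M_{i,1},\dots,M_{i,v}$ are independent of each other and of $(\Omega,Z,W_P)$. The chain rule and data processing give $\sum_tf(t)\le\mu$ and $\sum_td(t)\le\alpha$. The information in $d(t)$ equals
\[
H(M_{i,t}\mid\Omega,Z,M_{i,<t})-H(M_{i,t}\mid W_i).
\]
Because the order is uniform, the mean of the first term is nonincreasing in $t$ and the mean of the second is constant. This proves the claims about $d$.

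Choose a uniform $m$-subset $Q\subseteq P$, independently of the order, and set
\begin{align*}
P'&=\{x_j,\dots,x_m\},\\
C'&=C\cup\{x_1,\dots,x_{j-1}\}\cup(P\setminus Q),\\
Z'&=(Z,V_{x_1},\dots,V_{x_{j-1}},W_{P\setminus Q}).
\end{align*}
Since $|C'|=k-b$, this is a configuration of the stated depth and size.

Let $Y_i=M_{i,<j}$ and $Z^*=(Z,Y_Q,W_{P\setminus Q})$. The rest of $Z'$ is generated from $Z^*$ using coins that play no other role. Conditioning on $Z'$ below is therefore the same as conditioning on $Z^*$.

For $B\subseteq P'$, let $M_{i,B}$ be the messages from $i$ to $B$. We claim that
\begin{equation}\label{eq:star}
0\le\sum_{i\in Q}H(M_{i,B}\mid\Omega,Z,Y_i)-H(M_{Q,B}\mid\Omega,Z^*)\le\tau.
\end{equation}
The left inequality follows from subadditivity and conditioning. For the right one, treat $W_{P\setminus Q}$ as a single component. The middle expression equals
\begin{multline*}
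\TC\big((Y_i,M_{i,B})_{i\in Q},W_{P\setminus Q}\mid\Omega,Z\big)\\
-\TC\big((Y_i)_{i\in Q},W_{P\setminus Q}\mid\Omega,Z\big).
\end{multline*}
The first term is at most $\tau$ and the second is nonnegative, which proves the claim.

For $x\in P'$, the share $W_x$ is generated from $(M_{Q,x},Z^*)$ using coins specific to $x$. By data processing, subadditivity and \eqref{eq:star} with $B=\{x\}$,
\begin{align*}
I(\Omega;W_x\mid Z')&\le H(M_{Q,x}\mid Z^*)-H(M_{Q,x}\mid\Omega,Z^*)\\
&\le\sum_{i\in Q}I(\Omega;M_{i,x}\mid Z,Y_i)+\tau.
\end{align*}
Averaging gives \eqref{eq:mu}.

Similarly, $\tau'\le\TC((M_{Q,x})_{x\in P'}\mid\Omega,Z^*)$. Apply the left side of \eqref{eq:star} to each singleton and the right side to $B=P'$. This gives
\[
\tau'\le\tau+\sum_{i\in Q}\TC\big((M_{i,x})_{x\in P'}\mid\Omega,Z,Y_i\big).
\]
The messages of $i$ are independent given $W_i$, so its summand equals
\[
\sum_{x\in P'}I(W_i;M_{i,x}\mid\Omega,Z,Y_i)-I(W_i;M_{i,P'}\mid\Omega,Z,Y_i).
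\]
Averaged over the order and over $i\in P$, this is $b\,d(j)-\sum_{t=j}^md(t)\le b(d(j)-d(m))$. This proves \eqref{eq:tau}.
\end{proof}

\subsection{Arbitrary Schemes}
\begin{theorem}\label{thm:general}
Every scheme has $\alpha\ge1+\frac12+\dots+\frac1k$. For each $g$ there is a constant $c(g)>0$ such that every scheme for $g$ generations has $\alpha\ge c(g)\ln^gk$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:step} to the initial configuration with $m=j$. The new configuration has size $1$, so $\tau'=0$ and $\mu'\ge1$. Hence $f(j)\ge1/j$, and summing over $j$ proves the first claim.

For the second claim, we show that there are constants $c_h,K_h>0$, depending only on $h$, such that every configuration of depth $h$ and size $v$ satisfies
\begin{equation}\label{eq:ind}
\mu\ge c_h\ln^hv-K_h\alpha v^{-\delta_h}-v\tau,\qquad\delta_h=10^{-h}.
\end{equation}
For $h=0$, with $\ln^0v=1$, this follows from Lemma~\ref{lem:base}.

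Let $h\ge1$. Since $\mu\ge0$ and $\alpha\ge1$, any bounded range of $v$ can be handled by increasing $K_h$. So assume that $v$ is large. Put $b=\lfloor v^{1/8}\rfloor\ge v^{1/9}$. For each integer $j\in[\sqrt v,v/2]$, take $m=j+b-1$, so that $m\le2j\le v$. Let
\[
\Gamma=c_{h-1}\ln^{h-1}b-K_{h-1}\alpha b^{-\delta_{h-1}}.
\]
The induction hypothesis gives $\E\mu'\ge\Gamma-b\,\E\tau'$. Substituting \eqref{eq:mu} and \eqref{eq:tau} and dividing by $m$ yields
\[
f(j)\ge\frac{\Gamma-(b+1)\tau}{m}-b^2\big(d(j)-d(j+b-1)\big).
\]
Now sum over $j$. The sum of $1/m$ lies between $\frac15\ln v$ and $\ln v$. The differences of $d$ telescope to at most $b\,d(\lceil\sqrt v\rceil)\le b\alpha/\sqrt v$. Therefore
\begin{align*}
\mu\ge{}&\frac{c_{h-1}}{5\cdot9^{h-1}}\ln^hv-(b+1)\tau\ln v\\
&-\alpha\big(K_{h-1}v^{-\delta_{h-1}/9}\ln v+v^{-1/8}\big).
\end{align*}
For large $v$ we have $(b+1)\ln v\le v$, and the last bracket is $O(v^{-\delta_h})$. This proves \eqref{eq:ind}.

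For the initial configuration, \eqref{eq:ind} gives $(1+K_g)\alpha\ge c_g\ln^gk$.
\end{proof}

\subsection{Deterministic Schemes}
In a deterministic scheme, every share and message is a function of $\Omega$. Thus $\tau=0$, and $\mu$ is the average of $H(W_i\mid Z)$ over $P$. This permits bounds that are uniform in $g$.

\begin{theorem}\label{thm:det}
Every deterministic scheme for $g$ generations satisfies
\begin{align}
\alpha&\ge\frac{\big(\ln(k/2^g)\big)_+^g}{2^g\,g!},\label{eq:det1}\\
\alpha&\ge\Big(1-\frac{6\ln k}{\sqrt g}\Big)k.\label{eq:det2}
\end{align}
\end{theorem}
\begin{proof}
Let $a_h(v)$ be the infimum of $\mu$ over configurations of depth $h$ and size $v$. Then $a_h(v)\ge1$ and $\alpha\ge a_g(k)$. By \eqref{eq:mu},
\begin{equation}\label{eq:f}
f(j)\ge a_{h-1}(m-j+1)/m,\qquad j\le m\le v.
\end{equation}

Let $\lambda_0=1$, and $\lambda_h(t)=(\ln(t/2^h))_+^h/(2^hh!)$ for $h\ge1$. We show $a_h\ge\lambda_h$ by induction on $h$. This is clear if $h=0$ or $v=1$. Otherwise use $m=2j$ in \eqref{eq:f}. Since $\lambda_{h-1}$ is nondecreasing,
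\begin{equation}\label{eq:int}
a_h(v)\ge\sum_{j\le v/2}\frac{\lambda_{h-1}(j+1)}{2j}\ge\int_1^{v/2}\frac{\lambda_{h-1}(t)}{2t}\,dt=\lambda_h(v).
\end{equation}
This proves \eqref{eq:det1}.

For \eqref{eq:det2}, we may assume $g\ge4$, as the bound is negative otherwise. Let $1\le w<v$ and $Z''=(Z,V_{x_1},\dots,V_{x_w})$. For $i\in P$,
\[
H(W_i\mid Z)\ge H(M_{i,\le w}\mid Z)+H(W_i\mid Z'').
\]
Any $v-w$ users of $P$, together with $C\cup\{x_1,\dots,x_w\}$ and $Z''$, form a configuration of depth $h-1$. So the last term averages to at least $a_{h-1}(v-w)$. The first term on the right averages to $\sum_{j\le w}f(j)$, which we bound by \eqref{eq:f} with $m=v$. Writing $\beta_h(v)=a_h(v)/v$, we obtain
\begin{equation}\label{eq:chain}
\beta_h(v)\ge\sum_{t=v-w+1}^v\frac t{v^2}\beta_{h-1}(t)+\frac{v-w}v\beta_{h-1}(v-w).
\end{equation}

Put $\theta=1/\sqrt g\le1/2$, and take $w=\lceil\theta v\rceil$ for $v\ge2$. The coefficients in \eqref{eq:chain} sum to $1-w(w-1)/(2v^2)\ge1-\theta^2$. Regard them as the transition probabilities of a Markov chain that starts at $k$, stops at $1$, and is killed with the remaining probability. Since $\beta_h(1)\ge1$, iterating \eqref{eq:chain} shows that $\beta_g(k)$ is at least the probability of reaching $1$ within $g$ steps.

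The chain never increases. From $v\ge2$, it moves to $v-w\le(1-\theta)v$ with probability $(v-w)/v\ge1/3$. At most $(\ln k)/\theta$ such moves can occur, so the expected number of steps is at most $3(\ln k)/\theta$. The chain is therefore killed with probability at most $3\theta\ln k$. By Markov's inequality, it takes more than $g$ steps with probability at most $3(\ln k)/(\theta g)$. These two bounds sum to $6(\ln k)/\sqrt g$.
\end{proof}

\begin{corollary}\label{cor:main}
The following hold for all $n\ge k$, with asymptotic statements taken as $k\to\infty$.
\begin{enumerate}
\item For fixed $g$, $\alpha^*=\Theta(\log^gk)$.
\item For $1\le g\le\frac12\log k$,
\[
\frac{(\frac14\ln k)^g}{g!}\le\alpha^*_{\rm det}\le\frac{8(24\ln k)^g}{g!}.
\]
\item $\alpha^*_{\rm det}=k^{o(1)}$ if and only if $g=o(\log k)$.
\item If $g=\omega(\log^2k)$, then $\alpha^*_{\rm det}=(1-o(1))k$.
\end{enumerate}
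\end{corollary}
\begin{proof}
Part 1 combines Theorems~\ref{thm:upper} and~\ref{thm:general}. In part 2 we have $\ln(k/2^g)\ge\frac12\ln k$, and the binomial coefficient in Theorem~\ref{thm:upper} is at most $(\frac32\log k)^g/g!$.

For part 3, the upper bound in part 2 is $k^{o(1)}$ when $g=o(\log k)$. Conversely, suppose that $g\ge\gamma\ln k$ along a subsequence, with $0<\gamma\le1/4$. Restrict the scheme to $g'=\lfloor\gamma\ln k\rfloor$ generations. Part 2 then gives overhead at least $(g')^{g'}/g'!=k^{\Omega(1)}$.

Part 4 follows from \eqref{eq:det2} and bivariate sharing.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Smaller Coalitions}
\begin{proposition}
Suppose that \eqref{eq:priv} is required only for $|A|\le k-\Delta$, where $\Delta\ge1$ is an integer. Let $\kappa=k/\Delta$ and $1\le g\le\frac12\log\kappa$. The optimal overhead of deterministic schemes lies between
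\[
\frac{(\frac14\ln\kappa)^g}{\Delta\,g!}\quad\text{and}\quad\frac{8(24\ln\kappa)^g}{\Delta\,g!}.
\]
\end{proposition}
\begin{proof}
In LSE, use the scales $\Delta,2\Delta,4\Delta,\dots$ and the sequences matched by coalitions of size $k-\Delta$. The proof of Proposition~\ref{prop:inv} is unchanged. Such a coalition has $u_g=J_g=\Delta$, and hence $U_g\ge\Delta/2$. The last clipping can therefore be to $[0,\Delta\nu/2]$. The bound \eqref{eq:count} holds with $\kappa$ in place of $k$.

For the converse, note that Lemma~\ref{lem:step} does not use privacy. If $v\ge\Delta$, every $\Delta$-subset $B\subseteq P$ satisfies
\[
1=I(S;W_B\mid Z,W_{P\setminus B})\le\sum_{i\in B}H(W_i\mid Z).
\]
Thus $a_0(v)\ge1/\Delta$ for $v\ge\Delta$. Starting \eqref{eq:int} from $\lambda_0(t)=\mathbf 1[t\ge\Delta]/\Delta$ gives $a_g(k)\ge(\ln(\kappa/2^g))^g/(\Delta2^gg!)$.
\end{proof}

\subsection{Setup Without a Dealer}
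In \cite{hck}, the key is $s=\sum_is_i$, where founder $i$ chooses the polynomial $s_i$ with coefficients modulo a prime $q$. Take $\F$ of characteristic $q$, and pad each $s_i$ with zeros to a whole number of secrets. Founder $i$ runs the setup of LSE conditioned on the secret being $s_i$. Each founder adds up the shares that it receives, and enrollment is run on these sums.

\begin{proposition}
Any $k$ share holders can apply public linear maps to their own shares to obtain additive shares of $s$. The joint view of any $k-1$ users in sharing and enrollment has a distribution that does not depend on the contributions of the founders outside the coalition.
\end{proposition}
\begin{proof}
Messages, shares and reconstruction are linear, which gives the first claim. The coalition's view is a function of its own setup randomness and of its views in the independent instances dealt by the other founders. By \eqref{eq:priv}, the distribution of each of those views is the same for every secret.
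\end{proof}

These additive shares can replace the Lagrange-weighted shares in the decryption step of \cite{hck}. Noise is added after the linear maps, so the condition for correct decryption is unchanged. We do not analyze the computational security of the partial decryptions.

\section{Conclusion}
For a fixed number $g$ of generations, perfectly secure one-round enrollment with unchanging shares has optimal overhead $\Theta(\log^gk)$. Among deterministic schemes, bivariate sharing is asymptotically optimal once $g=\omega(\log^2k)$.

Our construction is a result about rate. It needs long secrets, its public parameters are chosen by the probabilistic method, and we do not claim a saving at the key sizes used in \cite{hck}. We have not determined the overhead for $g$ between the orders $\log k$ and $\log^2k$. It also remains open whether randomized enrollment helps when $g$ grows with $k$.

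\appendices
\section{Shaping Proofs}

\textbf{Proof of Lemma~\ref{lem:shape}.}
Take $R$ copies of the code and give their direct sum the unit $R\nu$. The profile and the cost are unchanged.

For each term of $\varphi$, round $a_l$ up and $b_l$ down to multiples of $1/(R\nu)$, and drop the term if the endpoints cross. This can only lower the clip, and lowers it by at most $2/R$. Lemma~\ref{lem:clip} realizes each rounded clip with the same share lengths.

Take $\lfloor\omega_lR\rfloor$ copies of the $l$-th clipped code, form the direct sum over all $l$, and give it the unit $R^2\nu$. Its cost is at most $\omega c$ and its profile is at most $\varphi(U)$. Rounding the endpoints loses at most $22/R$ in total. Each clip is at most $U\le3k$, so rounding the weights loses at most $3k/R$ per term. The total loss is at most $(22+3k^2)/R\le\epsilon$. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:scale}.}
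The first term of $\varphi$ is
\[
\frac{J}{B(J)-B(0)}\,[y]_{B(0)}^{B(J)}.
\]
At $y=B(u)$, it equals $0$ for $u=0$ and $J$ for $u\ge J$. For $0\le u\le J$ it is at most $u$, because $B$ is convex. In this range $u\le E_J(u)$, since $E_J(J)=J$ and the increments of $E_J$ below $J$ are at most $1$.

For $J\le u<t_J$, let
\[
\rho_u=\frac{E_J(u+1)-E_J(u)}{B(u+1)-B(u)},
\]
and put $\rho_{J-1}=0$. By \eqref{eq:slope}, the ratio of consecutive values $\rho_u$, $u\ge J$, is $1+1/J$ or $(1+1/J)/(1+1/J')$. Both are at least $1$, so $\rho_u$ is nondecreasing. The remaining terms of $\varphi$ are
\[
(\rho_u-\rho_{u-1})\,[y]_{B(u)}^{B(t_J)},\qquad J\le u<t_J.
\]
Their sum vanishes below $B(J)$, has slope $\rho_u$ on $[B(u),B(u+1)]$, and is constant above $B(t_J)$. Hence $\varphi(B(u))=\psi_J(u)$ for all integers $u\ge J$.

There are $1+t_J-J\le k$ terms, and the weight is
\[
\frac J{B(J)-B(0)}+\rho_{t_J-1}.
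\]
By \eqref{eq:slope}, this is at most $1+e<4$ when $B$ is the identity, and at most $e+e^2<11$ otherwise. \hfill$\square$

\end{document}
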